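\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage{enumitem}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example Model}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\bm{1}}
\newcommand{\om}{{\otimes m}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\normf}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Vm}{\mathcal{V}^{n,m}}
\newcommand{\sgmm}{\sigma_2^{n,m}}

\title{Exact Partitioning of High-order Models \\ with a Short Tensor Unfolding Argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we give a short proof of the theorem of Ke and Honorio that a convex tensor cone relaxation exactly partitions $m$-degree Homogeneous Polynomial Models.
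We read each tensor as a square matrix.
The objective gap between the ground truth and any feasible point then becomes a weighted sum of squared differences, and one application of Markov's inequality shows that it is positive with high probability.
The proof needs no dual cones, KKT conditions, tensor eigenvalues or exponential tail bounds, and it removes one of the two statistical conditions of the theorem.
The original proof tacitly treats the entries as independent.
We need only that they are uncorrelated up to symmetry, and we show that the statement is false if dependence is unrestricted.
\end{abstract}

\section{Introduction}

Many networks record interactions among several entities at once, such as the authors of a paper or the species in a food chain.
The data then form a tensor, and the \emph{exact partitioning} problem asks for the hidden group of every entity.
\citet{ke2022} introduced a general class of such problems, the \emph{$m$-degree Homogeneous Polynomial Models ($m$-HPMs)}, together with a convex relaxation over the Carath\'eodory symmetric tensor cone.
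Their main theorem gives conditions under which the relaxation returns the true partition with probability $1-O(1/n)$.
Their argument establishes closedness and duality of two tensor cones, builds a Karush--Kuhn--Tucker (KKT) certificate with a multiplier tending to infinity, and estimates three tensor eigenvalues, using Hoeffding's inequality, a union bound and Markov's inequality.
Their later work on structured prediction also relies on a KKT analysis \citep{ke2023}.
We know of no other proof of the theorem.

The pairwise case $m=2$ is well understood.
There the semidefinite relaxation is exact once a signed graph Laplacian has a positive second eigenvalue, and this can be checked from the row sums and the norm of the noise \citep{abbe2014,bandeira2018,ling2020}.
Section~2 of \citet{bandeira2018} is the argument closest to ours, and our Lemma~\ref{lem:graph} is an elementary form of the estimate made there.
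Comparing objective values directly is also an established technique \citep{fei2019}.
For tensors of even order, square unfolding is a standard tool \citep{mu2014,montanari2014,jiang2015}, and \citet{kim2017} prove exact recovery for a degree-four sum-of-squares relaxation under Gaussian noise.

In this paper we observe that, after unfolding, the relaxation of Ke and Honorio is a pairwise problem on $n^{m/2}$ vertices with a rank-one signal.
We also observe that their variance condition controls all row sums of the noise at once, so that no concentration inequality is needed.
The complete proof occupies Appendices~\ref{app:lemmas} and~\ref{app:main}, about one page in total.
It invokes only the binomial theorem and the inequalities of Cauchy--Schwarz and Markov.

\textbf{Summary of Our Contributions.}
\begin{itemize}
\item We derive optimality and uniqueness together, for all even $m$, from one identity for the objective gap.
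\item We obtain the theorem of Ke and Honorio with an explicit failure probability, and without their condition on the entrywise bound.
\item We show by an example that the restriction on dependence, which is implicit in their proof, cannot be omitted. We also find the best bound that holds without it, up to a factor depending on $m$.
\end{itemize}

\section{Problem Setting and Notation}
\label{sec:setting}

In this section, we fix notation and recall the model.
Throughout, $m$ and $n$ are positive even integers, and asymptotic notation refers to $n\to\infty$ with $m$ fixed.
We write $[n]=\{1,\dots,n\}$, $\one$ for the all-one vector, and $\norm{\cdot}$ for the Euclidean norm.
Tensors are real arrays indexed by $[n]^m$, with the entrywise inner product $\ip{\cdot}{\cdot}$ and the associated norm $\normf{\cdot}$.
Thus $\ip{a^{(1)}\otimes\dots\otimes a^{(m)}}{u^\om}=\prod_j u^\top a^{(j)}$.

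Let $\sgmm$ be the set of $m$-tuples in which every index occurs an even number of times.
The \emph{Carath\'eodory symmetric tensor cone} is
\[
\Vm:=\Big\{\sum_{t=1}^{M}(u^{(t)})^\om \;\Big|\; u^{(t)}\in\R^n\Big\},
\qquad M=\binom{m+n-1}{m}+1 .
\]
As in \citet{ke2022}, the hidden assignment $y^\ast\in\{+1,-1\}^n$ is \emph{balanced}, that is, $\one^\top y^\ast=0$.
We put $Y^\ast:=(y^\ast)^\om$. This tensor determines the two groups.

\begin{definition}[$m$-degree Homogeneous Polynomial Model; \citealp{ke2022}]
\label{def:model}
A model with random affinity tensor $W$ is in the class $m$-HPM$(n,p,\sigma^2,B)$, where $p=(p_0,\dots,p_m)$, if
\begin{enumerate}[label=\textnormal{(P\arabic*)}]
\item\label{P1} $\displaystyle \E W=\sum_{k=0}^m p_k\sum_{z\in\{0,1\}^m,\ \one^\top z=k}\ \bigotimes_{i=1}^m\big(z_i\one+(1-z_i)y^\ast\big)$;
\item\label{P2} $\E\normf{W-\E W}^2\le\sigma^2$;
\item\label{P3} every entry of $W$ is at most $B$ in absolute value.
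\end{enumerate}
\end{definition}

Their theorem is stated in terms of
\[
F(m,p):=\min\Big\{\sum_{l=1}^{m}\binom{m-1}{l-1}\sum_{k=0}^m p_kf(m,l,k),\ \ \sum_{l=0}^{m-1}\binom{m-1}{l}\sum_{k=0}^m p_kf(m,l,k)\Big\},
\]
where $f(m,l,k):=\sum_{s=\max(0,k-l)}^{\min(k,m-l)}(-1)^s\binom{l}{k-s}\binom{m-l}{s}$.

\section{Tensor Unfolding and Related Lemmas}
\label{sec:unfolding}

In this section, we pass from tensors to matrices and state two elementary lemmas.
Both are proved in Appendix~\ref{app:lemmas}.

Let $N:=n^{m/2}$, and let $I,J$ range over the $N$ tuples in $[n]^{m/2}$.
The \emph{unfolding} of a tensor $T$ is the $N\times N$ matrix whose entry $T_{IJ}$ is the entry of $T$ at the concatenation of $I$ and $J$.
For $u\in\R^n$ and $I=(i_1,\dots,i_{m/2})$ we write $u_I:=u_{i_1}\cdots u_{i_{m/2}}$, so that $(u^\om)_{IJ}=u_Iu_J$.

\begin{definition}[Dependency Degree]
We denote by $\kappa$ the least positive integer such that each $W_{IJ}$ has nonzero covariance with at most $\kappa$ entries of its row and at most $\kappa$ entries of its column, itself included.
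\end{definition}

Every model has $\kappa\le N$.
Independent entries give $\kappa=1$.
Entries that are independent up to symmetry give $\kappa\le(m/2)!$, because $W_{IJ}$ and $W_{IJ'}$ can then be correlated only if $J'$ is a rearrangement of $J$, and likewise for columns.
The same bounds hold with ``uncorrelated'' in place of ``independent''.

The first lemma says that the Laplacian form of a complete graph stays positive under a small perturbation of the weights.

\begin{lemma}[Perturbed Complete Graph]
\label{lem:graph}
Let $A\in\R^{N\times N}$ and $r=\frac12(A+A^\top)\one$.
If $\norm{r}+\normf{A}<p_0N$, then every nonconstant $x\in\R^N$ satisfies
\[
Q(x):=\frac12\sum_{I,J}(p_0+A_{IJ})(x_I-x_J)^2>0 .
\]
\end{lemma}

The second lemma serves only to translate the hypotheses of the original theorem.

\begin{lemma}[Closed Form of $F$]
\label{lem:F}
$F(m,p)=2^{m-1}(p_0-|p_1|)$.
\end{lemma}

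\section{Convex Relaxation and Analysis}
\label{sec:analysis}

In this section we give a deterministic condition for exact partitioning, and then bound the probability that it fails.
The proofs are in Appendix~\ref{app:main}.

\subsection{Conic Relaxation}

The relaxation of \citet{ke2022} is
\begin{equation}
\label{eq:primal}
\operatorname*{maximize}_{Y}\ \ip{W}{Y}
\qquad\text{subject to}\qquad
Y_{\sgmm}=1,\quad \ip{Y}{\one^\om}=0,\quad Y\in\Vm .
\end{equation}
The first constraint sets every entry indexed by $\sgmm$ to $1$. In particular $Y_{II}=1$ for all $I$.
The tensor $Y^\ast$ is feasible.
From now on, $A$ is the noise matrix with the true signs removed, and $r$ averages its row and column sums:
\[
A_{IJ}:=y^\ast_Iy^\ast_J\,(W-\E W)_{IJ},\qquad r:=\tfrac12(A+A^\top)\one .
\]

\begin{lemma}[Optimality and Uniqueness Condition]
\label{lem:opt}
If $\norm{r}+\normf{A}<p_0N$, then $Y^\ast$ is the unique optimal solution of \eqref{eq:primal}.
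\end{lemma}

\subsection{Statistical Conditions of Exact Partitioning}

We can now state the main theorem.

\begin{theorem}
\label{thm:main}
Let $W$ come from a model in $m$-HPM$(n,p,\sigma^2,B)$.
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $p_0>0$, then $Y^\ast$ is the unique optimal solution of \eqref{eq:primal} with probability at least
\[
1-\frac{4\kappa\sigma^2}{p_0^2\,n^m}.
\]
\item Suppose that the entries of $W$ are independent up to symmetry, or more generally that $\kappa=O(1)$.
If
\[
F(m,p)>0\qquad\text{and}\qquad\frac{(2^{1-m}F(m,p)-p_0)^2}{\sigma^2}=\Omega(n^{1-m}),
\]
then $Y^\ast$ is the unique optimal solution of \eqref{eq:primal} with probability at least $1-O(1/n)$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof Sketch]
The balance constraint removes every term of $\E W$ except $p_0Y^\ast$.
The constraints $Y_{II}=1$ then turn $\ip{W}{Y^\ast-Y}$ into a sum of values of $Q$, which gives Lemma~\ref{lem:opt}.
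Since $\E\normf{A}^2\le\sigma^2$ and $\E\norm{r}^2\le\kappa\sigma^2$, Markov's inequality gives (a).
Lemma~\ref{lem:F} turns (a) into (b).
\end{proof}

Part (b) contains Theorem~1 of \citet{ke2022}.
That theorem also assumes
\begin{equation}
\label{eq:Bcond}
\frac{(2^{1-m}F(m,p)-p_0)^2}{B^2}=\Omega\Big(\frac{\log n}{n}\Big),
\end{equation}
whereas we use neither \eqref{eq:Bcond} nor \ref{P3}.

The original statement does not mention independence, but its proof uses it: Hoeffding's inequality is applied to the entries of each slice $(W_{i,i_2,\dots,i_m})_{i_2,\dots,i_m}$ of the symmetric tensor $W$.
Every row of the unfolding lies in one slice, and by symmetry so does every column.
That use of independence therefore gives $\kappa=1$ if read literally, and $\kappa\le(m/2)!$ if read up to symmetry.
Part (b) covers both readings.

\section{Discussions}
\label{sec:discussions}

Nothing in this section or the next is needed for Theorem~\ref{thm:main}.

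We first ask what remains true under Definition~\ref{def:model} alone.
Example Model~\ref{eg:swap} below meets every printed hypothesis of the original theorem, and yet recovery fails with constant probability.
Some restriction on dependence is thus unavoidable.
The same example shows that the following bound, proved in Appendix~\ref{app:dependence}, is optimal up to a factor depending on $m$.

\begin{lemma}[Arbitrary Dependence]
\label{lem:dependence}
For every model in $m$-HPM$(n,p,\sigma^2,B)$ with $p_0>0$, the tensor $Y^\ast$ is the unique optimal solution of \eqref{eq:primal} with probability at least $1-4\sigma^2/(p_0^2n^{m-1})$.
\end{lemma}

Our proof also avoids two difficulties in the original argument, as it appears in the arXiv version.
First, that argument uses $\frac12n^{m/2}(2^{1-m}F(m,p)-p_0)$ as a positive threshold in its tail bounds.
By Lemma~\ref{lem:F} this number is $-\frac12n^{m/2}|p_1|\le0$.
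Second, its uniqueness condition asks that a continuous form vanishing at $y^\ast$ have a positive infimum over the unit vectors orthogonal to $\one$ and not parallel to $y^\ast$.
For $n\ge4$ such vectors approach $y^\ast/\sqrt n$, so the condition cannot hold.
In Lemma~\ref{lem:graph} we center $x$ before estimating anything, so the bounds on the signal and on the noise vanish together at the ground truth.

Finally, the proof of Lemma~\ref{lem:opt} uses only two properties of the symmetric tensor $Y$.
One is that $\sum_iY_{i,i_2,\dots,i_m}=0$ for all $i_2,\dots,i_m$.
The other is that its unfolding has unit diagonal and is a sum of matrices $vv^\top$, that is, positive semidefinite.
Theorem~\ref{thm:main} therefore holds as well for the semidefinite program with just these constraints, whose size is polynomial in $n$.

\section{High-order Example Models}
\label{sec:examples}

In this section, we give two examples. The calculations are in Appendix~\ref{app:examples}.
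The first is the counting model of \citet{ke2022}.

\begin{example}[High-order Counts]
\label{eg:count}
Let $m=4$.
For each multiset of four indices, the corresponding entries of the symmetric tensor $W$ equal an independent $\mathrm{Bin}(T,\alpha_l)$ variable, where $l\in\{0,1,2\}$ is the size of the minority among the four labels.
Assume $\Delta:=(\alpha_0-4\alpha_1+3\alpha_2)/8>0$.
\end{example}

Here $p_1=0$, so the original statistical conditions never hold.
Theorem~\ref{thm:main}(a) still gives exact partitioning with probability at least $1-2/(T\Delta^2)$.
In the second example all the noise comes from one random variable.

\begin{example}[Correlated Swap]
\label{eg:swap}
Let $n\ge4$ and fix $\varepsilon\in(0,1/2]$.
Obtain $y'$ from $y^\ast$ by exchanging two opposite labels, and put $Y'=(y')^\om$.
Let $S$ be the sum of the $m$ tensors obtained from $y^\ast\otimes\dots\otimes y^\ast$ by replacing one factor with $\one$.
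Let $\xi$ equal $+1$ and $-1$ with probability $\varepsilon$ each, and $0$ otherwise.
We observe
\[
W=Y^\ast+\tfrac12S+\xi\,(Y'-Y^\ast).
\]
\end{example}

This model has $F(m,p)>0$.
It satisfies both original statistical conditions, with any prescribed constants, once $\varepsilon$ is small and $n$ is large.
Nevertheless, for every $n$, the tensor $Y^\ast$ fails to be optimal with probability at least $\varepsilon$.

\newpage
\appendix

\section{Proofs of Elementary Lemmas}
\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Adding a constant to all entries of $x$ does not change $Q(x)$, so we may assume $\sum_Ix_I=0$ and $x\ne0$.
Expanding the squares, and using $|r_I|\le\norm{r}$ and Cauchy--Schwarz, we get
\[
Q(x)=p_0N\norm{x}^2+\sum_Ir_Ix_I^2-x^\top Ax\ \ge\ \big(p_0N-\norm{r}-\normf{A}\big)\norm{x}^2>0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:F}]
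The number $f(m,l,k)$ is the coefficient of $w^k$ in $g_l=(1+w)^l(1-w)^{m-l}$.
By the binomial theorem, $\sum_l\binom{m-1}{l-1}g_l=2^{m-1}(1+w)$ and $\sum_l\binom{m-1}{l}g_l=2^{m-1}(1-w)$.
The two expressions defining $F(m,p)$ are therefore $2^{m-1}(p_0\pm p_1)$.
\end{proof}

\section{Proof of Main Theorem}
\label{app:main}

\begin{proof}[Proof of Lemma~\ref{lem:opt}]
Let $Y=\sum_t(u^{(t)})^\om$ be feasible.
Since $\sum_t(\one^\top u^{(t)})^m=\ip{Y}{\one^\om}=0$ and $m$ is even, every $u^{(t)}$ is orthogonal to $\one$, as is $y^\ast$.
Each term of \ref{P1} with $k\ge1$ has a factor $\one$, so it is orthogonal to both $Y$ and $Y^\ast$.
Hence
\begin{equation}
\label{eq:gap}
\ip{W}{Y^\ast-Y}=\ip{p_0Y^\ast+W-\E W}{Y^\ast-Y}=\sum_{I,J}(p_0+A_{IJ})(1-y^\ast_Iy^\ast_JY_{IJ}).
\end{equation}
Define $x^{(t)}\in\R^N$ by $x^{(t)}_I=y^\ast_Iu^{(t)}_I$.
From $Y_{IJ}=\sum_tu^{(t)}_Iu^{(t)}_J$ and $Y_{II}=Y_{JJ}=1$ we obtain
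\begin{equation}
\label{eq:squares}
1-y^\ast_Iy^\ast_JY_{IJ}=\frac12\sum_t\big(x^{(t)}_I-x^{(t)}_J\big)^2 .
\end{equation}
Substituting into \eqref{eq:gap} gives
\[
\ip{W}{Y^\ast-Y}=\sum_tQ(x^{(t)}).
\]
A term of this sum is zero if $x^{(t)}$ is constant, and positive otherwise by Lemma~\ref{lem:graph}.
If $Y\ne Y^\ast$, then \eqref{eq:squares} shows that some $x^{(t)}$ is nonconstant, so $\ip{W}{Y}<\ip{W}{Y^\ast}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By \ref{P2}, $\E\normf{A}^2\le\sigma^2$.
The entries of $A$ are centered, so only correlated pairs contribute to $\E(\sum_JA_{IJ})^2$.
Applying $ab\le\frac12(a^2+b^2)$ to each such pair gives
\[
\E\Big(\sum_JA_{IJ}\Big)^2\le\kappa\sum_J\E A_{IJ}^2 .
\]
Summing over $I$ yields $\E\norm{A\one}^2\le\kappa\sigma^2$.
The same holds for $A^\top$, so $\E\norm{r}^2\le\kappa\sigma^2$ by convexity.
By Markov's inequality,
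\[
\mathbb{P}\big\{\norm{r}+\normf{A}\ge p_0N\big\}
\le\frac{2\,\E\norm{r}^2+2\,\E\normf{A}^2}{p_0^2N^2}
\le\frac{4\kappa\sigma^2}{p_0^2\,n^m}.
\]
Outside this event Lemma~\ref{lem:opt} applies.

(b) By Lemma~\ref{lem:F}, $F(m,p)>0$ means that $p_0>|p_1|=|2^{1-m}F(m,p)-p_0|$.
Hence $p_0>0$, and the condition on $\sigma^2$ gives $\sigma^2/p_0^2=O(n^{m-1})$.
The failure probability in (a) is then $O(1/n)$.
\end{proof}

\section{Exact Partitioning under Arbitrary Dependence}
\label{app:dependence}

\begin{proof}[Proof of Lemma~\ref{lem:dependence}]
For $m=2$, apply Theorem~\ref{thm:main}(a) with $\kappa\le n$.
Let $m\ge4$, and let $Y=\sum_t(u^{(t)})^\om$ be feasible, with zero terms omitted.
For any $i,j$, equal or not, $\sum_t(u^{(t)}_iu^{(t)}_j)^2\norm{u^{(t)}}^{m-4}$ is a sum of $n^{m/2-2}$ entries of $Y$ indexed by $\sgmm$.
Therefore
\[
\sum_t\big((u^{(t)}_i)^2-(u^{(t)}_j)^2\big)^2\norm{u^{(t)}}^{m-4}=(1-2+1)\,n^{m/2-2}=0 .
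\]
So each $u^{(t)}$ is a multiple of a sign vector, which is balanced because $u^{(t)}\perp\one$.
As $Y_{1,\dots,1}=1$, the tensor $Y$ is a convex combination of tensors $y^\om$ with $y$ a balanced sign vector.
It suffices to compare $Y^\ast$ with these.

If $y\ne\pm y^\ast$ is a balanced sign vector, then $|y^\top y^\ast|\le n-4$, so $\delta:=n^m-(y^\top y^\ast)^m\ge4n^{m-1}$.
Also $\normf{Y^\ast-y^\om}^2=2\delta$.
The first equality in \eqref{eq:gap} and Cauchy--Schwarz give
\[
\ip{W}{Y^\ast-y^\om}\ge p_0\delta-\normf{A}\sqrt{2\delta}.
\]
This is positive for all such $y$ if $\normf{A}^2<2p_0^2n^{m-1}$.
By Markov's inequality, that condition fails with probability at most $\sigma^2/(2p_0^2n^{m-1})$.
\end{proof}

\section{Parameters of the Example Models}
\label{app:examples}

\noindent\textbf{Example Model~\ref{eg:count}.}
The mean of an entry is a symmetric function of its four labels, and the multilinear expansion of this function has the form \ref{P1}.
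The coefficient of the product of all four labels is $p_0=T(2\alpha_0-8\alpha_1+6\alpha_2)/16=T\Delta$.
The function is unchanged when all labels are flipped, so $p_1=0$.
We may take $B=T$ and $\sigma^2=n^4T/4$, and we have $\kappa\le2$.
Thus $4\kappa\sigma^2/(p_0^2n^4)\le2/(T\Delta^2)$.

\medskip
\noindent\textbf{Example Model~\ref{eg:swap}.}
The tensor $W$ is symmetric.
It satisfies \ref{P1} with $p=(1,\frac12,0,\dots,0)$ and \ref{P3} with $B=3+m/2$.
Put $\delta=n^m-(n-4)^m$, so that $0<\delta\le4mn^{m-1}$.
Then $\E\normf{W-\E W}^2=2\varepsilon\cdot2\delta$, and \ref{P2} holds with $\sigma^2=16\varepsilon mn^{m-1}$.
By Lemma~\ref{lem:F}, $F(m,p)=2^{m-2}>0$ and
\[
\frac{(2^{1-m}F(m,p)-p_0)^2}{B^2}=\frac{1}{(m+6)^2},\qquad
\frac{(2^{1-m}F(m,p)-p_0)^2}{\sigma^2}=\frac{n^{1-m}}{64\,\varepsilon m}.
\]
Both statistical conditions therefore hold.
When $\xi=1$ we have $W=Y'+\frac12S$.
Since $S$ is orthogonal to $Y'$ and $Y^\ast$, this gives $\ip{W}{Y'-Y^\ast}=\delta>0$.
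As $Y'$ is feasible, $Y^\ast$ is then not optimal.
This happens with probability $\varepsilon=\sigma^2/(16m\,p_0^2n^{m-1})$, which matches Lemma~\ref{lem:dependence} up to the factor $64m$.

\end{document}
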